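# Isolated failures of Lagrange and Fenchel-Lagrange duality and the separable quotient problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closedness conditions characterize strong duality under all linear perturbations of a convex optimization problem. We determine which perturbations can be omitted from these characterizations, for problems with lower semicontinuous data on a real Banach space $X$ of dimension at least two. If $X$ has an infinite dimensional separable quotient, none can be omitted: Lagrange and Fenchel-Lagrange strong duality may fail at exactly one prescribed perturbation, even with a bounded feasible set and a single Lipschitz constraint satisfying the closed cone constraint qualification. If $X$ has no such quotient, every failure propagates along a half-line, and a set of perturbations suffices for testing stable strong duality if and only if it meets every half-line. The sets that suffice for testing the absence of duality gaps are classified in the same way.

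**Keywords.** Conjugate functions, stable strong duality, constraint qualifications, separable quotients, subdifferential sum formula

## 1 Introduction

A regularity condition in convex optimization may aim at strong duality for one problem, or at strong duality for all linear perturbations of its objective. Boţ, Grad and Wanka [4] treated both aims for cone constrained problems with a lower semicontinuous objective. Their closedness conditions $(CQ^L)$ and $(CQ^{FL})$ are equivalent to *stable* strong duality, that is, strong duality under every linear perturbation, for the Lagrange and the Fenchel-Lagrange dual respectively. The Lagrange characterization is also in [11]. Their weaker conditions $(CQD^L)$ and $(CQD^{FL})$ require a value function to be lower semicontinuous, but ask for dual attainment only at the origin.

This raises the question of what lies between the two levels. Does strong duality for a large enough set of perturbations already force the closedness conditions? In Example 1 of [4], which separates the two levels, attainment fails at every nonzero perturbation. One might hope that failures are always this easy to detect.

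We answer the question in Banach spaces, where exactly one of two things happens. If the space has no infinite dimensional separable quotient, each bad perturbation is the origin of a half-line of bad perturbations. It is then enough, for instance, to examine the perturbations outside an arbitrarily large ball. In every other Banach space there is a problem with exactly one bad perturbation. This problem can satisfy $(CQD^L)$, $(CQD^{FL})$ and the constraint qualifications of [5] and [11]. Thus the characterizations in [4] can be restricted to a proper subset of the dual precisely in the finite dimensional spaces and in the counterexamples to Mazur's separable quotient problem.

Later work extended [4] to data without lower semicontinuity [7] and characterized stable zero duality gaps [10]. Strong duality on a prescribed set of perturbations has also been characterized, by closedness regarding that set (see [3] and, for uncertain problems, [6]). Our question is when closedness regarding a set implies closedness. We know of no earlier answer, nor of an earlier connection between this question and separable quotients. The Banach space result behind the connection is due to Saxon and Wilansky [15].

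Section 2 fixes the setting and lists the results we use. Section 3 contains the propagation theorem, the constructions and the classification for the Lagrange dual. Section 4 carries them over to the Fenchel-Lagrange dual. After the conclusions, an appendix treats Fenchel duality and the subdifferential sum formula.

## 2 Preliminaries

Throughout, $X$ is a nontrivial real Banach space with closed unit ball $B_X$. Closedness and lower semicontinuity in $X^*$ refer to the weak\* topology. We write $\delta_A$ for the indicator function and $\sigma_A$ for the support function of a set $A$, $f^*$ for the conjugate of $f$, and $\Box$ for the infimal convolution. A *half-line* is a set $\{p+tv:t\ge0\}$ with $v\ne0$.

We say that $X$ *has a separable quotient* if $X/M$ is separable and infinite dimensional for some closed subspace $M$. Finite dimensional spaces have no separable quotient in this sense. Infinite dimensional separable, reflexive and dual Banach spaces all have one (see [8]).

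**Theorem 1.** ([15], see also [8, Theorem 6]) *An infinite dimensional Banach space has a separable quotient if and only if it contains a dense linear subspace that is not barrelled.*

**Theorem 2.** ([2], [16]) *Let $f,h:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with $\operatorname{dom}f\cap\operatorname{dom}h\neq\emptyset$. Then $(f+h)^*$ is the lower semicontinuous hull of $f^*\Box h^*$. If $\bigcup_{t>0}t(\operatorname{dom}f-\operatorname{dom}h)=X$, then*
$$\operatorname{epi}(f+h)^*=\operatorname{epi}f^*+\operatorname{epi}h^* .$$

By a *problem on $X$* we mean
$$(P)\qquad \inf_{x\in U,\ g(x)\in-C}f(x)$$
with the following data (cf. [4, Section 2 and Remark 6]):

- $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous, and $U\subseteq X$ is closed and convex;
- $C$ is a closed convex cone in a separated locally convex space $Y$, with dual cone $C^*$;
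- $g:X\to Y\cup\{\infty\}$ is $C$-convex, and $(\lambda g)$ is lower semicontinuous for each $\lambda\in C^*$, where $(\lambda g)$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere;
- the closed convex set $D=U\cap g^{-1}(-C)$ meets $\operatorname{dom}f$.

Put $\varphi=f+\delta_D$. For $p\in X^*$, the problem $(P_p)$ is obtained by replacing $f$ with $f-p$. Its value is $-\varphi^*(p)$. The closedness conditions $(CQ^L)$ and $(CQ^{FL})$ of [4] ask, respectively, for the closedness of
$$K_L=\bigcup_{\lambda\in C^*}\operatorname{epi}(f+(\lambda g)+\delta_U)^*,\qquad K_{FL}=\operatorname{epi}f^*+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)+\delta_U)^* .$$
The closed cone constraint qualification $(dCQ)$ of [11] asks for the closedness of the last union alone.

The conjugates under the unions are suprema of functions affine in $(\lambda,p)$, so $K_L$ and $K_{FL}$ are convex. Taking $\lambda=0$ and using weak duality gives
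$$\operatorname{epi}f^*\subseteq K_{FL}\subseteq K_L\subseteq\operatorname{epi}\varphi^*.\tag{1}$$

**Definition 1.** Let $K$ be convex with $\operatorname{epi}f^*\subseteq K\subseteq\operatorname{epi}\varphi^*$, and put $\eta_K(p)=\inf\{r:(p,r)\in K\}$. The *failure set* and the *gap set* of $K$ are
$$F(K)=\{p\in\operatorname{dom}\varphi^*:(p,\varphi^*(p))\notin K\},\qquad G(K)=\{p\in X^*:\eta_K(p)>\varphi^*(p)\}.$$
For $K_L$ we write $\eta_L,F_L,G_L$, and for $K_{FL}$ we write $\eta_{FL},F_{FL},G_{FL}$.

The set $\operatorname{epi}\eta_K$ is again convex and lies between $\operatorname{epi}f^*$ and $\operatorname{epi}\varphi^*$. Moreover,
$$G(K)=F(\operatorname{epi}\eta_K)\subseteq F(K).\tag{2}$$

**Definition 2.** A set $T\subseteq X^*$ is a *test set for $F_L$* if every problem on $X$ with $F_L\cap T=\emptyset$ satisfies $F_L=\emptyset$. Test sets for $G_L$, $F_{FL}$ and $G_{FL}$, and test sets within a smaller class of problems, are defined likewise.

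## 3 Lagrange duality

The Lagrange dual of $(P_p)$ is
$$(D^L_p)\qquad \sup_{\lambda\in C^*}\inf_{x\in U}\,[f(x)+(\lambda g)(x)-\langle p,x\rangle],$$
and its value is $-\eta_L(p)$. Hence $G_L$ consists of the perturbations with a duality gap, and $F_L$ of those without strong duality. As in [4, Theorem 5], strong duality holds trivially when the primal value is $-\infty$. That theorem says that $(CQ^L)$ holds if and only if $F_L=\emptyset$.

The conjugate of $\eta_L$ on $X$ is $\sup_{\lambda\in C^*}(f+(\lambda g)+\delta_U)=\varphi$. So $\varphi^*$ is the lower semicontinuous hull of $\eta_L$. The condition $(CQD^L)$, which asks that $\eta_L$ be lower semicontinuous with its infimum attained at $0$, therefore means that $G_L=\emptyset$ and $0\notin F_L$.

We first show when failures propagate. Put $E=\operatorname{span}(\operatorname{dom}\varphi-\operatorname{dom}\varphi)$.

**Lemma 1.** *Let $\varphi$ be any proper convex lower semicontinuous function on $X$. If $X$ has no separable quotient and $E$ is dense, then $E=X$.*

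**Proof.** We may assume that $X$ is infinite dimensional and, after a translation, that $0\in\operatorname{dom}\varphi$. The set $B=\{x\in B_X:\varphi(x)\le\varphi(0)+1\}$ is closed, bounded and convex. It contains a positive multiple of each point of $\operatorname{dom}\varphi$. Hence $E=\bigcup_n nW$, where $W=B-B$.

By Theorem 1, $E$ is barrelled, so $E\cap\operatorname{cl}W$ is a neighborhood of $0$ in $E$. By density, $\varepsilon B_X\subseteq\operatorname{cl}W$ for some $\varepsilon>0$. Given $\|x\|\le\varepsilon/2$, we can therefore choose successively $a_k,a_k'\in B$ with
$$\Big\|x-\sum_{k=1}^n2^{-k}(a_k-a_k')\Big\|\le2^{-n-1}\varepsilon\qquad(n\ge1).$$
Both $\sum_k2^{-k}a_k$ and $\sum_k2^{-k}a'_k$ converge to points of $B$. Thus $x\in W$, and $E=X$. □

**Lemma 2.** *Let $K$ be as in Definition 1. Suppose that $E$ is not dense, or that $\operatorname{epi}\varphi^*=\operatorname{epi}f^*+\operatorname{epi}\sigma_D$. Then each $p\in F(K)$ is the origin of a half-line contained in $F(K)$.*

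**Proof.** If $E$ is not dense, some $v\in X^*\setminus\{0\}$ takes a constant value $c$ on $\operatorname{dom}\varphi$. Then $\varphi^*(p+tv)=\varphi^*(p)+tc$ for all real $t$. The set
$$\{t\in\mathbb R:(p+tv,\varphi^*(p)+tc)\in K\}$$
is convex and does not contain $0$. It therefore misses $[0,\infty)$ or $(-\infty,0]$, as required.

Under the second assumption, write $p=q+v$ with $\varphi^*(p)=f^*(q)+\sigma_D(v)$. Here $v\neq0$, since otherwise $(p,\varphi^*(p))\in\operatorname{epi}f^*\subseteq K$. For $t\ge1$ we have
$$\varphi^*(q+tv)\le f^*(q)+t\sigma_D(v)<+\infty .$$
Suppose that $(q+tv,\varphi^*(q+tv))\in K$. Combine this point and $(q,f^*(q))\in K$ with weights $1/t$ and $1-1/t$. We obtain $(p,r)\in K$ with $r\le\varphi^*(p)$. Since $K\subseteq\operatorname{epi}\varphi^*$, equality holds, contradicting $p\in F(K)$. Thus $q+tv\in F(K)$ for all $t\ge1$. □

**Theorem 3.** *Assume that $X$ has no separable quotient, or that $f$ is finite and continuous at a point of $D$. Then, for every $K$ as in Definition 1, each point of $F(K)$ is the origin of a half-line in $F(K)$, and each point of $G(K)$ is the origin of a half-line in $G(K)$. In particular, this holds for $F_L$ and $G_L$.*

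**Proof.** By (2) it suffices to consider $F(K)$. If $E$ is not dense, Lemma 2 applies. If $E$ is dense, then by Lemma 1 either $E=X$ or $f$ is finite and continuous at a point of $D$. In both cases $\bigcup_{t>0}t(\operatorname{dom}f-D)=X$. Theorem 2 then gives the second assumption of Lemma 2. □

We turn to the converse. Our examples have a particularly simple constraint.

**Lemma 3.** *Let $D$ be a closed convex set meeting $\operatorname{dom}f$, and take*
$$U=X,\qquad Y=\mathbb R,\qquad C=[0,\infty),\qquad g=\operatorname{dist}(\cdot,D).\tag{3}$$
*Then $(dCQ)$ holds, and $K_L=K_{FL}=\operatorname{epi}f^*+\operatorname{epi}\sigma_D$.*

**Proof.** For $\lambda\ge0$ one has $(\lambda g)^*=\sigma_D+\delta_{\lambda B_{X^*}}$. The union of the epigraphs of these functions is the closed set $\operatorname{epi}\sigma_D$. Since $g$ is finite and continuous, Theorem 2 gives $\operatorname{epi}(f+\lambda g)^*=\operatorname{epi}f^*+\operatorname{epi}(\lambda g)^*$. □

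Until the end of the proof of Proposition 2, suppose that $X/M$ is separable and infinite dimensional. By Markushevich's theorem (see [12, Section 1.f]), $X/M$ has a biorthogonal sequence whose vectors span a dense subspace. Lifting and rescaling it gives $z_k\in X$ and $z_k^*\in M^\perp$, $k\ge1$, such that $\langle z_j^*,z_k\rangle$ equals $1$ for $j=k$ and $0$ otherwise, and
$$\|z_k\|=4^{-k},\qquad \operatorname{cl}\big(M+\operatorname{span}\{z_k:k\ge1\}\big)=X .$$

Let $H=\ell^2$, with inner product $(\cdot|\cdot)$, norm $|\cdot|$ and unit vectors $e_k$. Let $\Pi_m$ be the projection onto the first $m$ coordinates. Define $S:H\to X$ by $S\xi=\sum_k\xi_kz_k$, and for $p\in X^*$ put
$$b(p)=S^*p=(\langle p,z_k\rangle)_{k\ge1},\qquad s(p)=\|p|_M\| .$$
The seminorm $s$ is lower semicontinuous, $b(z_k^*)=e_k$ and $s(z_k^*)=0$. If $b(p)=0$ and $s(p)=0$, then $p=0$.

Fix $w=(\sqrt3\,2^{-k})_{k\ge1}\in H$. Since $|\langle p,z_k\rangle|\le4^{-k}\|p\|$, we have
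$$|w|=1,\qquad |w-\Pi_mw|=2^{-m},\qquad w\notin b(X^*).\tag{4}$$
With $r_m=1/(3m)$, define for $\alpha\ge0$ and $u\in H$
$$\Phi_m(\alpha,u)=(w|\Pi_mu)+r_m\big(\alpha+|\Pi_mu|\big)-r_m^2,$$
$$\Omega_\alpha=\{u\in H:\Phi_m(\alpha,u)\le0\ \text{ for all }m\ge1\}.$$

The sets $\Omega_\alpha$ are closed and convex, they decrease with $\alpha$, and $0\in\Omega_0$. Away from $(\alpha,u)=(0,0)$ they depend locally on finitely many coordinates, a device familiar from renorming theory [14]. Their normal vectors are then finitely supported, and so come from $X^*$. At the exceptional point the normal direction is $w$, which does not.

**Lemma 4.** *Let $\alpha\ge0$.*

*(a) One has $\Omega_\alpha-tw\subseteq\Omega_{\alpha+t}$ for $t\ge0$. In particular, $\Omega_\alpha\ne\emptyset$.*

*(b) If $u\in\Omega_\alpha$ and $(\alpha,u)\ne(0,0)$, then $(w|u)<0$.*

*(c) If $(w|h)<0$, then $th\in\Omega_{t\alpha}$ for all sufficiently small $t>0$.*

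*(d) Let $u$ be the point of $\Omega_\alpha$ nearest to $y\in H$. If $(\alpha,u)\ne(0,0)$, then $y-u$ has finite support. If $(\alpha,u)=(0,0)$, then $y\in\mathbb Rw$.*

**Proof.** (a) We have
$$\Phi_m(\alpha+t,u-tw)\le\Phi_m(\alpha,u)+t(2r_m-|\Pi_mw|^2),$$
and $2r_m\le2/3<3/4\le|\Pi_mw|^2$. Since $0\in\Omega_0$, it follows also that $-\alpha w\in\Omega_\alpha$.

(b) By (4), and because $2^{-m}/r_m\to0$,
$$\frac{\Phi_m(\alpha,u)-(w|u)}{r_m}\longrightarrow\alpha+|u|>0 .$$
Hence $(w|u)<\Phi_m(\alpha,u)\le0$ for large $m$.

(c) We have
$$\Phi_m(t\alpha,th)=t\big[(w|\Pi_mh)+r_m(\alpha+|\Pi_mh|)\big]-r_m^2 .$$
The bracket tends to $(w|h)<0$. So all but finitely many of the inequalities hold for every $t>0$. The remaining ones hold for small $t$.

(d) Let $(\alpha,u)\neq(0,0)$. By (b), $\kappa=-(w|u)/2$ is positive. On the closed ball with center $u$ and radius $\kappa$, the functions $\Phi_m(\alpha,\cdot)$ converge uniformly to $(w|\cdot)$, which is at most $-\kappa$ there. They are therefore negative on this ball for all $m$ greater than some $m_0$.

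If $\Pi_{m_0}h=0$, then $\Phi_m(\alpha,u\pm h)=\Phi_m(\alpha,u)$ for $m\le m_0$. If also $|h|\le\kappa$, we get $u\pm h\in\Omega_\alpha$. The variational inequality for nearest points gives $(y-u|h)=0$. Thus $y-u$ is supported on the first $m_0$ coordinates.

If $(\alpha,u)=(0,0)$, then (c) gives $(y|h)\le0$ whenever $(w|h)<0$. By continuity this also holds for every $h\perp w$, so $y\in\mathbb Rw$. □

**Proposition 1.** *There are a proper lower semicontinuous sublinear function $f$ and a bounded closed convex set $D\ni0$ in $X$ such that $(f+\delta_D)^*=f^*\Box\sigma_D$ is finite everywhere, and the convolution is exact at $p$ if and only if $p\ne0$. Moreover, $f$ has exactly one minimizer on $D$.*

**Proof.** Put
$$D=(M\cap B_X)+S(B_H),\qquad A=\{q\in X^*:b(q)+w\in\Omega_{s(q)}\}.$$
The set $D$ is bounded and convex. It is closed because $S(B_H)$ is weakly compact. Its support function is $\sigma_D(p)=s(p)+|b(p)|$. The set $A$ is closed and convex, since each function $q\mapsto\Phi_m(s(q),b(q)+w)$ is convex and lower semicontinuous. We compare
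$$\theta(p)=\inf_{q\in A}\sigma_D(p-q)\qquad\text{and}\qquad\rho(p)=\operatorname{dist}\big(b(p)+w,\Omega_{s(p)}\big)<+\infty .$$

*Step 1: $\rho\le\theta$.* Let $q\in A$ and $t=s(p-q)$. By Lemma 4(a),
$$b(q)+w-tw\in\Omega_{s(q)+t}\subseteq\Omega_{s(p)}.$$
Hence $\rho(p)\le|b(p-q)|+t=\sigma_D(p-q)$.

*Step 2: for $p\ne0$, the infimum $\theta(p)$ is attained and equals $\rho(p)$.* Let $u$ be the point of $\Omega_{s(p)}$ nearest to $y=b(p)+w$. Suppose that $(s(p),u)=(0,0)$. Lemma 4(d) gives $b(p)\in\mathbb Rw$, so $b(p)=0$ by (4). Together with $s(p)=0$, this contradicts $p\ne0$.

By Lemma 4(d), $y-u$ is therefore a finite sum $\sum_k c_ke_k$. Put $q=p-\sum_kc_kz_k^*$. Then $s(q)=s(p)$ and $b(q)+w=u$. Thus $q\in A$ and $\sigma_D(p-q)=|y-u|=\rho(p)$. In particular, $A\neq\emptyset$.

*Step 3: $\theta(0)=\rho(0)=1$, and this infimum is not attained.* The set $\Omega_0$ contains $0$ and lies in the half-space $\{(w|\cdot)\le0\}$. So $\rho(0)=1$. For $t>0$, the subadditivity of $\sigma_D$ and Step 2 give
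$$\theta(0)\le\theta(tz_1^*)+t=\rho(tz_1^*)+t\le|w+te_1|+t .$$
Letting $t\downarrow0$ and using Step 1, we get $\theta(0)=1$.

For $q\in A$, the vector $b(q)+w$ is nonzero by (4). Lemma 4(b) yields
$$\langle q,Sw\rangle=(w|b(q))<-1.\tag{5}$$
Consequently $\sigma_D(-q)\ge|b(q)|>1$.

*Step 4: $\rho$ is lower semicontinuous.* For $t\ge0$, the set $\{\rho\le t\}$ is the projection onto $X^*$ of
$$\{(p,h)\in X^*\times tB_H:\Phi_m(s(p),b(p)+w-h)\le0\ \text{ for all }m\}.$$
This set is closed when $tB_H$ carries the weak topology. Since $tB_H$ is weakly compact, the projection is closed.

Now let $f(x)=\sup_{q\in A}\langle q,x\rangle$. Then $f(0)=0$ and $f^*=\delta_A$, so $f^*\Box\sigma_D=\theta=\rho$. By Step 4 and Theorem 2, this function is $(f+\delta_D)^*$. The assertion about exactness follows from Steps 2 and 3.

*Step 5: the minimizer.* We have $\inf_Df=-\rho(0)=-1$. By (5), this value is attained at $Sw\in D$. Let $x$ be any minimizer, and fix $p\in X^*$ and $\varepsilon>0$. By Lemma 4(c), $-t\varepsilon w\in\Omega_{s(tp)}$ for small $t>0$. For these $t$,
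$$1+t\langle p,x\rangle\le(f+\delta_D)^*(tp)=\rho(tp)\le|w+tb(p)|+t\varepsilon .$$
Subtract $1$, divide by $t$, and let first $t$ and then $\varepsilon$ tend to $0$. This gives $\langle p,x\rangle\le(w|b(p))=\langle p,Sw\rangle$. Since $p$ is arbitrary, $x=Sw$. □

The next construction isolates a duality gap instead of a failure of attainment.

**Proposition 2.** *For every $\gamma\in(0,\infty)$ there are a proper convex lower semicontinuous function $f$ with $f(0)=0$ and a closed convex cone $D\subseteq X$ with the following properties. The convolution $f^*\Box\sigma_D$ is exact everywhere and equals $(f+\delta_D)^*$ on $X^*\setminus\{0\}$, while*
$$(f^*\Box\sigma_D)(0)=\gamma,\qquad(f+\delta_D)^*(0)=0 .$$

**Proof.** Consider the closed convex cone
$$N=\{p\in X^*:s(p)\le\langle p,z_1\rangle\ \text{ and }\ |\langle p,z_k\rangle|\le\langle p,z_1\rangle\text{ for all }k\}.$$
It contains $z_1^*$, and $\langle p,z_1\rangle>0$ for every nonzero $p\in N$. In particular, $N\cap(-N)=\{0\}$. Let $D\subseteq X$ be its negative polar cone, so that $\sigma_D=\delta_N$.

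Put $z=\sum_k2^kz_k\in X$. Let $f$ be the conjugate on $X$ of the proper convex lower semicontinuous function
$$\psi(q)=\delta_N(q)+\max\{0,\gamma-\langle q,z\rangle\}.$$
Then $f^*=\psi$. The function $\theta=\psi\Box\delta_N$ is nonnegative and equals $+\infty$ outside $N$. The only decomposition of $0$ into two elements of $N$ is $0+0$. So $\theta(0)=\gamma$, and this value is attained.

Let $p\in N\setminus\{0\}$ and $\beta=\langle p,z_1\rangle>0$. For large $k$ we have $|\langle p,z_k\rangle|\le\beta/2$, and hence
$$q_k^\pm=\tfrac12p\pm\tfrac\beta4z_k^*\in N,\qquad q_k^++q_k^-=p .$$
Since $\langle z_k^*,z\rangle=2^k$, we also have $\psi(q_k^+)=0$ for large $k$. Thus $\theta(p)=0$, with attainment. It follows too that $f(0)=-\inf\psi=0$.

Finally, $\theta(tz_1^*)=0$ for all $t>0$, so the lower semicontinuous hull of $\theta$ is $\delta_N$. By Theorem 2, $(f+\delta_D)^*=\delta_N$. □

We can now state the main result.

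**Theorem 4.** *For a real Banach space $X$ the following statements are equivalent.*

*(i) $X$ has a separable quotient.*

*(ii) For every $p_0\in X^*$ there is a problem of the form (3), with sublinear objective and bounded feasible set, such that $G_L=\emptyset$ and $F_L=\{p_0\}$.*

*(iii) For every $p_0\in X^*$ and $\gamma\in(0,\infty)$ there is a problem of the form (3) such that $F_L=G_L=\{p_0\}$ and the duality gap at $p_0$ equals $\gamma$.*

*(iv) There is a problem on $X$ for which $F_L$ or $G_L$ is not a union of half-lines.*

**Proof.** Assume (i). For $p_0=0$, statements (ii) and (iii) follow from Lemma 3 and Propositions 1 and 2. Replacing $f$ by $f+p_0$ translates the failure and gap sets by $p_0$. Each of (ii) and (iii) implies (iv), and (iv) implies (i) by Theorem 3. □

*Remark 1.* For $p_0\ne0$, the problem in (ii) satisfies $(dCQ)$ and $(CQD^L)$, and $\operatorname{cl}(K_L)\setminus K_L$ is a single point. For $p_0=0$, the problems in (ii) and (iii) satisfy $(dCQ)$, and each violates exactly one of the two requirements in $(CQD^L)$. So the continuity of $f$ in [4, Proposition 2] cannot be replaced even by the assumption that strong duality holds for all nonzero perturbations.

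*Remark 2.* The feasible set in (iii) cannot be bounded. If it were, $\varphi^*$ would be finite, hence continuous on lines. For $v\ne0$, convexity would then give
$$\eta_L(p_0)\le\lim_{t\downarrow0}\tfrac12\big[\varphi^*(p_0+tv)+\varphi^*(p_0-tv)\big]=\varphi^*(p_0).$$

To classify the test sets, we also need to know that Theorem 3 cannot promise more than a half-line. A standard compact set with nonclosed conical hull shows this.

*Example 1.* Let $\dim X\ge2$, $p_0\in X^*$ and $v\in X^*\setminus\{0\}$. Choose $v'\in X^*$ linearly independent of $v$, and put
$$\Gamma=\{\alpha v+\beta v':\alpha\ge0,\ \alpha^2\le\beta\le1\}.$$
Take $U=X$, $Y=\mathbb R$, $C=[0,\infty)$, $f=p_0$ and $g(x)=\max_{q\in\Gamma}\langle q,x\rangle$. Then $(f+\lambda g)^*=\delta_{p_0+\lambda\Gamma}$, and
$$\bigcup_{\lambda\ge0}\lambda\Gamma=\{0\}\cup\{\alpha v+\beta v':\alpha\ge0,\ \beta>0\}.$$
Thus $\eta_L$ is the indicator function of the translate of this cone by $p_0$, and its infimum is always attained. The function $\varphi^*$ is the indicator function of the closure of that translate. Therefore $F_L=G_L=\{p_0+tv:t>0\}$.

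**Theorem 5.** *Let $\dim X\ge2$. The test sets for $F_L$ and for $G_L$ coincide, and they are as follows.*

*(a) If $X$ has a separable quotient, the only test set is $X^*$.*

*(b) If $X$ has no separable quotient, $T$ is a test set if and only if it meets every half-line in $X^*$.*

*Within the class of problems with finite continuous objective, the description in (b) holds whether or not $X$ has a separable quotient.*

**Proof.** For (a), apply Theorem 4(iii) to any $p_0\notin T$. In the other two cases, Theorem 3 shows that a nonempty failure or gap set contains a half-line. So a set meeting all half-lines is a test set. Conversely, if $T$ misses a half-line, Example 1 gives a problem with linear objective whose failure and gap sets are nonempty and disjoint from $T$. □

*Remark 3.* In case (b), both the complement of a ball and the nowhere dense set $\{p:\|p\|\in\mathbb N\}$ are test sets, density being understood here in norm. In spaces with a separable quotient, it is the passage from continuous to lower semicontinuous objectives, stressed in [4, Remark 7], that destroys all proper test sets.

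## 4 Fenchel-Lagrange duality

The Fenchel-Lagrange dual of $(P_p)$ can be written as
$$(D^{FL}_p)\qquad\sup_{\lambda\in C^*,\ q\in X^*}\big\{-f^*(q)-((\lambda g)+\delta_U)^*(p-q)\big\}.$$
Its value is $-\eta_{FL}(p)$. Strong duality fails exactly on $F_{FL}$, and a gap occurs exactly on $G_{FL}$. By [4, Theorem 7], $(CQ^{FL})$ is equivalent to $F_{FL}=\emptyset$. The inclusions (1) give $F_L\subseteq F_{FL}$ and $G_L\subseteq G_{FL}$. Although these sets may be larger than before, they obey the same dichotomy.

**Theorem 6.** *Theorems 4 and 5 remain true with $F_{FL}$ and $G_{FL}$ in place of $F_L$ and $G_L$. The problems in Theorem 4(ii) and (iii) serve for both duals simultaneously.*

**Proof.** By (1), Theorem 3 applies to $K_{FL}$. For problems of the form (3), we have $K_{FL}=K_L$ by Lemma 3. The same equality holds in Example 1, where $f$ is linear and continuous. These are the only problems used in the proofs of Theorems 4 and 5, so both proofs apply. □

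*Remark 4.* For $p_0\ne0$, the problem in Theorem 4(ii) satisfies $(CQD^{FL})$, by [4, Lemma 4]. It also satisfies the three stronger conditions of [5] recalled in [4, Remark 11]. Indeed, $f^*\Box\sigma_D$ is lower semicontinuous, it is exact at $0$, and $\operatorname{epi}\sigma_D=\bigcup_{\lambda\ge0}\operatorname{epi}(\lambda g)^*$. All these conditions, together with strong duality at every perturbation but one, do not imply $(CQ^{FL})$.

**Corollary 1.** *For either dual, the following assertions are equivalent.*

*(i) Every infinite dimensional real Banach space has a separable quotient.*

*(ii) On every infinite dimensional real Banach space, some problem has exactly one linear perturbation without strong duality.*

*(iii) On every infinite dimensional real Banach space, some problem has a nonempty bounded failure set.*

**Proof.** Apply Theorems 4 and 6, noting that a nonempty bounded set is not a union of half-lines. □

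*Remark 5.* According to the recent preprint [13], assertion (i) is independent of ZFC, relative to the consistency of a measurable cardinal. The space without a separable quotient, obtained under the continuum hypothesis, is also described in [1]. Granting the result of [13], assertions (ii) and (iii) are independent in the same sense. None of our proofs uses these preprints.

## 5 Conclusions

In Banach spaces of dimension at least two, we have found all sets of linear perturbations on which stable strong duality, or the absence of duality gaps, can be tested. The answer is the same for the Lagrange and the Fenchel-Lagrange dual. In spaces with a separable quotient, including all infinite dimensional separable or reflexive ones, not a single perturbation can be removed from the characterizations in [4]. In the remaining spaces, and for finite continuous objectives in all spaces, one needs exactly a set that meets every half-line.

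## 6 Appendix: Fenchel duality

Let $f,h$ be proper convex lower semicontinuous functions on $X$ whose domains meet, and put $\varphi=f+h$. Closedness of $\operatorname{epi}f^*+\operatorname{epi}h^*$ gives stable Fenchel duality and the subdifferential sum formula (see [9] and [4, Appendix]). For $p\in\partial\varphi(x)$, the equality case of Young's inequality gives
$$p\in\partial f(x)+\partial h(x)\iff(p,\varphi^*(p))\in\operatorname{epi}f^*+\operatorname{epi}h^*.\tag{6}$$
Let
$$\Delta(f,h)=\{(x,p):p\in\partial(f+h)(x)\setminus(\partial f(x)+\partial h(x))\}.$$

**Theorem 7.** *A real Banach space $X$ has a separable quotient if and only if $\Delta(f,h)$ is a singleton for some such $f$ and $h$. If $X$ has no separable quotient, then for every $(x,p)\in\Delta(f,h)$ there is $v\ne0$ with $(x,p+tv)\in\Delta(f,h)$ for all $t\ge0$.*

**Proof.** If $X$ has a separable quotient, take $f$ and $h=\delta_D$ from Proposition 1. By (6), $\Delta(f,h)$ consists of the pairs $(x,0)$ in which $x$ minimizes $f$ on $D$. There is exactly one such pair.

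Suppose that $X$ has no separable quotient and $(x,p)\in\Delta(f,h)$. By Theorem 2 and (6), $\operatorname{span}(\operatorname{dom}\varphi-\operatorname{dom}\varphi)\ne X$. By Lemma 1 this span is not dense, so some $v\in X^*\setminus\{0\}$ is constant on $\operatorname{dom}\varphi$. Then $p+\mathbb Rv\subseteq\partial\varphi(x)$. The convex set $\partial f(x)+\partial h(x)$ does not contain $p$, so it misses one of the two half-lines of $p+\mathbb Rv$ starting at $p$. □

*Remark 6.* Propagation does not extend to the problems $\inf(f+h\circ R)$, with a linear operator $R$, considered in the appendix of [4]. Take $X=\mathbb R$, $f=0$, $Rx=(x,0)\in\mathbb R^2$, and define $h$ by $h^*(p,t)=\max\{|p|,e^{-t}\}$. Then $h\circ R=\delta_{[-1,1]}$, so the perturbed primal value is $-|p|$. The dual problem is $\sup_t\{-h^*(p,t)\}$. It has the same value, and is solvable exactly when $p\ne0$.
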